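# A Heuristic with Bounded Revenue Loss for Choice-Based Network Revenue Management with Finitely Many Demand Phases

Claude

*Autonomous unpublished manuscript*

Jasin and Kumar (2012) proved that re-solving the deterministic linear program (DLP) has bounded revenue loss under customer choice, provided that demand is stationary and the DLP has a unique nondegenerate solution. We extend bounded loss to a horizon with a fixed number of phases. Customer types, fares, and choice behavior may change between phases, according to a finite tree of observed regimes. Within a phase, arrival rates are bounded above and away from zero. We weaken nondegeneracy to a spanning condition on the sales of the last phase, and uniqueness to a condition that holds for almost all regime-dependent fares. In this setting the original heuristic can lose order $\sqrt k$ under every re-solving schedule, where $k$ is the size of the problem. We give a heuristic whose loss against the optimal policy is bounded. It makes one correction in each phase but the last, followed by $O(\log\log k)$ re-solves.

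*Key words*: revenue management; customer choice; nonstationary demand; reoptimization; stochastic programming

## 1. Introduction.

A seller with fixed inventories of several resources presents an offer to each arriving customer. The customer's choice then determines the revenue earned and the resources consumed. Dynamic programming is out of reach on a large network, so heuristics are used instead. We judge a heuristic by its expected revenue loss against the optimal policy when capacities and demand are both proportional to a large number $k$.

Jasin and Kumar [7] studied probabilistic allocation control (PAC), which re-solves the DLP and reads its solution as offer probabilities. They showed that $O(\log k)$ re-solves give a loss bounded in $k$, when arrival rates are constant and the DLP has a unique nondegenerate solution. They also remarked that their analysis extends to time-dependent rates. A change of clock gives this when all rates move together. When the mix of customers changes, however, PAC can lose order $\sqrt k$ (see §3).

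Most later work concerns degeneracy under stationary demand. Without customer choice, Arlotto and Gurvich [1], Bumpensanti and Wang [4], and Vera and Banerjee [14] obtained bounded loss in degenerate problems. Vera et al. [15] considered pricing and assortments. Li et al. [8] recently obtained bounded loss for stationary multinomial logit choice, uniformly over inventories and with ties allowed, using a Gaussian-smoothed benchmark.

Less is known when customer types come and go. Fluid approximations for stagewise dependent demand give a loss of roughly $\sqrt k$ (Li et al. [9]). Arlotto et al. [2] obtain constant optimality gaps for online selection with disappearing types, where a request is seen before it is accepted. For finite-horizon restless bandits with a unique fluid solution, Yan et al. [16] correct that solution by a Gaussian stochastic program and obtain a polylogarithmic total gap.

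Customer choice adds a difficulty that accept-or-reject models do not have. The seller's offers determine the distribution of the noise, and benchmarks that reveal the choices in advance can be too high by order $\sqrt k$ [8].

We prove bounded loss for networks with general customer choice and a fixed number of demand phases. We need two conditions, Assumptions A and B in §2.2. The first limits ties in the DLP. The second asks that the sales planned for the last phase span the binding resources. Under these conditions our heuristic, *deferred correction control* (DCC), satisfies

$$kV_{\rm DLP}-\kappa\sqrt k-\rho\ \le\ \mathbf E[R^k_{\rm DCC}]\ \le\ V^k_{\rm opt}\ \le\ kV_{\rm DLP}-\kappa\sqrt k+\rho\qquad\text{for all }k.$$

Here $\kappa$ is the value of a convex program, and neither $\kappa$ nor $\rho$ depends on $k$. In the setting of [7], both assumptions hold and $\kappa=0$, so we recover their bound with $O(\log\log k)$ re-solves. To our knowledge, this is the first bounded-loss result with general customer choice in which types may disappear. As in [7], the constant depends on the instance, including its normalized capacities. The result does not subsume the uniform logit bound of [8].

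The proof rests on one observation. Errors of order $\sqrt k$ can be corrected within the last $O(\sqrt k)$ time units of a phase. The noise in that period has variance of order $\sqrt k$, while the value of capacity has average curvature of order $1/\sqrt k$. That noise is therefore worth only a constant, whichever offers generate it. The same estimate shows that no policy gains more than a constant by manipulating the noise.

Several ingredients are borrowed. The late, state-dependent correction follows Reiman and Wang [12], and the midpoint review times come from [7]. The Gaussian program is in the spirit of [8, 16] and generalizes the rule of Littlewood [10]. The closing routine combines the type of schedule used in [4] with the coupling argument of [14].

Section 2 gives the model and the heuristic, and §3 works through an example. The main theorem is in §4. Section 5 implements the heuristic by linear programming, and §6 lists open questions. Proofs of the general results are in the appendices.

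## 2. The model and the proposed policy.

**2.1. The setting.** There are $m$ resources with initial capacities $kC$, where $k$ is a positive integer. The horizon has $H$ phases, each of length $k$. Time $t\in[0,k]$ is measured from the start of the current phase. Stretching time in this way is equivalent to multiplying rates by $k$, and unequal phase lengths can be absorbed into the rates.

Demand in phase $h$ is described by a *regime*, which is a node at level $h$ of a finite rooted tree. All leaves are at level $H$. The regime is announced when the phase begins. Regime $v$ is followed by its child $w$ with probability $\pi(w|v)>0$, independently of everything else. Let $\pi_v$ be the probability of reaching $v$. We write $w\preceq v$ if $w$ is on the path from the root to $v$, and we use $\ell$ for leaves. A deterministic booking calendar is a tree with one path.

Each regime has its own finite set of customer types. Type $q$ arrives as an independent Poisson process of rate $\lambda_q(t/k)$, where $\lambda_q$ is measurable and $0<\lambda_{\min}\le\lambda_q\le\lambda_{\max}$. Put $\bar\lambda_q=\int_0^1\lambda_q$.

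Each type has its own finite sets of offers and products. Offer $j$ leads to product $p$ with probability $\Theta_{pj}$. A sale of $p$ consumes an independent copy of a random vector $A^p\in[0,\xi]^m$. Revenue is a function of the offer, the product, and the consumption. Offer $j$ has finite mean revenue $\bar r_j\ge0$ and mean consumption $\bar A^j$, the $j$th column of $\bar A$.

Not buying counts as a product with no consumption. Each type has a *null offer*, which sells nothing and earns nothing. Let $q(j)$ be the type of offer $j$, and let $P$ be the incidence matrix of types and offers.

A control is admissible if it is nonanticipating and its total consumption is at most $kC$ almost surely. Let $V^k_{\rm opt}$ be the supremum of expected revenue over admissible controls. The model of [7] has $H=1$, constant rates, and one product for each offer.

**2.2. The DLP.** Let $x^v$ collect the variables of the offers in regime $v$, and define

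$$V_{\rm DLP}=\max\Big\{\sum_v\pi_v\,\bar r\cdot x^v:\ \sum_{v\preceq\ell}\bar Ax^v\le C\ \ \forall\ell,\quad Px^v=\bar\lambda^v,\ x^v\ge0\ \ \forall v\Big\}.$$

A linear program with a finite optimum has a strictly complementary pair of optimal solutions [6]. Fix such a pair, with primal solution $Y$, capacity multipliers $\pi_\ell\mu_\ell$, and demand multipliers $\pi_v\nu_q$. For an offer $j$ of regime $v$, define

$$\mu_v=\sum_{\ell\succeq v}\frac{\pi_\ell}{\pi_v}\mu_\ell,\qquad c_j=\nu_{q(j)}+\mu_v\cdot\bar A^j-\bar r_j\ge0,\qquad \sigma_\ell=C-\sum_{v\preceq\ell}\bar AY^v\ge0 .$$

Then $c_j>0$ exactly when $Y_j=0$. The vector $\mu_\ell\ge0$ is positive exactly on the set $B_\ell=\{i:\sigma_{\ell i}=0\}$ of binding resources.

The feasible directions at $Y^v$, and those among them with no cost, are

$$U_v=\{u:Pu=0,\ u_j\ge0\text{ if }Y_j=0\},\qquad T_v=\{u:Pu=0,\ u_j=0\text{ if }Y_j=0\}.$$

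Working up from the leaves, define subspaces of $\mathbb R^m$ by

$$N_\ell=\{z:z_i=0\ \forall i\in B_\ell\},\qquad N_v=\bigcap_{w\text{ child of }v}W_w,\qquad W_v=N_v+\bar AT_v .$$

Thus $W_v$ consists of the capacity errors that can be corrected at no cost from regime $v$ onward. Call a product $p$ of regime $v$ *absorbable* if $A^p\in W_v$ almost surely. Finally, let

$$\Sigma_v=\sum_p(\Theta Y^v)_p\,\mathbf E[A^p(A^p)'].$$

**Assumption A.** *For each product $p$ that is not absorbable, $(\Theta x)_p$ is the same at all optimal solutions $x$ of the DLP.*

**Assumption B.** *For each leaf $\ell$, the submatrix of $\Sigma_\ell$ indexed by $B_\ell$ is nonsingular.*

Assumption B holds, for example, if in every final regime the DLP sells some single-leg ticket on each binding leg. It does not require a unique dual solution.

**Proposition 2.1.**

(i) *Assumption A holds if the optimal sales vector $\Theta x$ is unique. This is the case for almost every vector of mean revenues of the non-null offers. If revenues come from product fares, it is the case for almost every fare vector.*

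(ii) *Assumption A holds for all revenues if each type buys either nothing or one fixed bundle, as in pricing from finite menus.*

(iii) *Both assumptions hold if $W_\ell=\mathbb R^m$ for every leaf. This is the case if $H=1$ and the DLP has a unique nondegenerate solution.*

Products and offers belong to regimes, so "almost every" in (i) refers to revenues that may differ between regimes.

**2.3. The Gaussian program.** Let $\zeta_v\sim\mathcal N(0,k\Sigma_v)$. For a leaf, let $g_\ell(z)=\mu_\ell\cdot z$ if $z_i\ge0$ for all $i\in B_\ell$, and $g_\ell(z)=+\infty$ otherwise. Define $f_v$ for every regime, and $g_v$ for every non-leaf, by

$$f_v(z)=\min_{u\in U_v}\{c\cdot u+g_v(z-\bar Au)\},\qquad g_v(z)=\sum_w\pi(w|v)\,\mathbf E f_w(z-\zeta_w).\tag{1}$$

These functions scale as $f^k_v(z)=\sqrt k f^1_v(z/\sqrt k)$, so one program serves all $k$. In particular, $\mathbf Ef_{\rm root}(-\zeta_{\rm root})=\kappa\sqrt k$ for a constant $\kappa\ge0$.

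Throughout, $K$ denotes a positive constant that depends only on the instance and may change from line to line.

**Lemma 2.2.** *Suppose that Assumption B holds.*

(a) *Each $f_v$, and each $g_v$ with $v$ not a leaf, is nonnegative, convex, $K$-Lipschitz, and at most $K\sqrt k$ at the origin.*

(b) *The function $g_v$ is invariant under translation by $N_v$, and $f_v$ under translation by $W_v$. Also ${\rm dist}(z,N_v)\le Kg_v(z)$ and ${\rm dist}(z,W_v)\le Kf_v(z)$.*

(c) *The minimum in (1) is attained at some $u$ with $|u|\le K(\sqrt k+|z|)$.*

(d) *If $v$ is not a leaf and $F\in\{f_v,g_v\}$, then $F(z+e)+F(z-e)-2F(z)\le K|e|^2/\sqrt k$ for all $z,e$.*

A *correction rule with tolerance $\gamma$* gives, for each non-leaf $v$, a measurable map $y\mapsto u_v(y)\in U_v$ such that

$$c\cdot u_v(y)+g_v(y-\bar Au_v(y))\le f_v(y)+\gamma,\qquad |u_v(y)|\le\gamma(\sqrt k+|y|).\tag{2}$$

By (c), the minimizer of least norm is such a rule, with $\gamma$ independent of $k$.

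**2.4. The proposed DCC heuristic.** To *run* a vector $x\ge0$ means to present each type's offers with probabilities proportional to $x_j$. A capacity check replaces offer $j$ by the null offer whenever some resource with $\bar A_{ij}>0$ has fewer than $\xi$ units left. Hence the heuristic is admissible.

The planned number of presentations of offer $j$ by time $t$ of regime $v$ is

$$Y^v_j(t)=\frac{Y_j}{\bar\lambda_{q(j)}}\int_0^t\lambda_{q(j)}(s/k)\,ds .$$

The *surplus* $z(t)$ is the remaining capacity minus its planned value $kC-k\sum_{w\prec v}\bar AY^w-\bar AY^v(t)$. For the final regime, let

$$\varphi(b,\Lambda)=\max\{\bar r\cdot x:\bar Ax\le b,\ Px=\Lambda,\ x\ge0\}.$$

**Deferred Correction Control (DCC).** Fix $\beta\ge1$ and a correction rule. In each regime $v$, do the following.

(i) Put $a=\sqrt k+|z(0)|$ and run $Y^v$. For $n=1,2,\dots$, let $\delta_n=2^{-n}k$, and at time $t_n=k-\delta_n$ test whether
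$$\delta_n\le\beta\big(a+|z(t_n)-z(0)|\big).$$
Let $\tau$ be the first review time at which this holds, and put $\delta=k-\tau$.

(ii) If $v$ is not a leaf, run $kY^v-Y^v(\tau)+u_v(z(\tau))$ until the phase ends. If this vector has a negative entry, drop the correction $u_v(z(\tau))$.

(iii) If $v$ is a leaf, use the following *closing routine*. Let $d_0=\delta$ and $d_{l+1}=d_l^{3/4}$. Let $\Lambda^l$ be the vector of expected arrivals in the last $d_l$ time units. When $d_l>2$ time units remain and the capacity is $b^l$:

- Compute an optimal solution $x^l$ of $\varphi(b^l,\Lambda^l)$.
- For each type $q$, choose $\omega_q$ so that $\sum_{j:q(j)=q}\min\{x^l_j,\omega_q\}=\Lambda_q^{l+1}$.
- Run $\hat x^l_j=(x^l_j-\omega_{q(j)})^+$ until $d_{l+1}$ time units remain.

Stop selling at the first $d_l\le2$.

DCC computes $H-1$ corrections and re-solves a single-phase DLP $O(\log\log k)$ times.

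## 3. Special case: A single resource with two phases.

Let $C=3$, with one regime in each of two phases. In phase 1, customers arrive at rate 2 and buy one unit at fare 1 when it is offered. In phase 2, they arrive at rate 4 and buy one unit at fare 10 with probability $1/2$ when it is offered.

The DLP makes an offer to half of the first group and to all of the second, so $V_{\rm DLP}=21$. Its solution is unique and nondegenerate, and capacity is scarce. Thus the conditions that [7] places on the DLP hold, as do Assumptions A and B.

Here $f_2(z)=z^++9z^-$ and $\zeta_2\sim\mathcal N(0,2k)$. With $G$ standard normal,

$$g_1(z)=\sqrt{2k}\,\Psi\big(z/\sqrt{2k}\big),\qquad \Psi(s)=s+10\,\mathbf E(G-s)^+ .$$

The convex function $\Psi$ is minimized at the 0.9-quantile $s^*\approx1.2816$ of $G$, and $\kappa=\sqrt2\,\Psi(s^*)\approx2.482$. Near the end of phase 1, DCC steers the surplus to $s^*\sqrt{2k}$. Half of the variance $2k$ comes from purchase decisions, so this target cannot be found from the variability of arrivals alone.

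**Proposition 3.1.** *In this example, let PAC re-solve the DLP with the correct expected remaining demand, on any deterministic schedule. Then $V^k_{\rm opt}-\mathbf E[R^k_{\rm PAC}]\ge0.1\sqrt k$ for all large $k$.*

*Proof.* Capacity runs short in phase 1 only with exponentially small probability, so we may ignore the capacity check there.

At a re-solve in phase 1, let $z$ be the surplus and $\Lambda$ the expected number of arrivals left in the phase. PAC offers with probability $\alpha$, the projection of $1/2+z/\Lambda$ on $[0,1]$. Let $\Lambda'\le\Lambda$ be the expected number of arrivals until the next re-solve or the end of the phase, whichever is first.

The next surplus has mean $z-(\alpha-1/2)\Lambda'$, which lies between $0$ and $z$, and variance at most $\Lambda'$. Hence the surplus $z_1$ at the end of phase 1 satisfies $\mathbf Ez_1^2\le2k$, and so $\mathbf Ez_1\le\sqrt{2k}$.

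The number $\Pi$ of willing buyers in phase 2 is Poisson with mean $2k$ and independent of $z_1$. Revenue is at most $k-z_1+10\min\{\Pi,2k+z_1\}$. Jensen's inequality and the central limit theorem give

$$21k-\mathbf E[R^k_{\rm PAC}]\ge\mathbf Ez_1+10\,\mathbf E(\Pi-2k-\mathbf Ez_1)^+\ge\sqrt{2k}\,(\Psi(1)-o(1)),$$

because $\Psi$ decreases on $(-\infty,1]$. Since $\sqrt2(\Psi(1)-\Psi(s^*))>0.11$, the claim follows from Theorem 4.1 below. □

## 4. General results.

**4.1. Bounded revenue loss.**

**Theorem 4.1.** *In the model of §2.1, suppose that Assumptions A and B hold. For every $\gamma$ there is a $\beta_0$ with the following property. For each $\beta\ge\beta_0$ there is a constant $\rho$, independent of $k$, such that DCC with any correction rule of tolerance $\gamma$ satisfies*

$$kV_{\rm DLP}-\kappa\sqrt k-\rho\le\mathbf E[R^k_{\rm DCC}]\le V^k_{\rm opt}\le kV_{\rm DLP}-\kappa\sqrt k+\rho\qquad\text{for all }k\ge1 .$$

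*In particular, $V^k_{\rm opt}-\mathbf E[R^k_{\rm DCC}]\le2\rho$.*

The theorems of [7] bound the loss against the DLP itself. Under our assumptions, we can say exactly when that is possible.

**Corollary 4.2.** *Under Assumptions A and B, $\kappa=0$ if and only if $W_\ell=\mathbb R^m$ for every leaf. In that case $kV_{\rm DLP}-\mathbf E[R^k_{\rm DCC}]\le\rho$. Otherwise $kV_{\rm DLP}-V^k_{\rm opt}$ is of order $\sqrt k$.*

By Proposition 2.1(iii), the first case includes the setting of [7].

**4.2. Outline of proof of Theorem 4.1.**

*Step 1.* We represent all controls on common Poisson streams, one for each product. Duality then expresses the loss against the DLP through reduced costs and unsold capacity (Appendices B.1 and B.2).

*Step 2.* We show that the noise arriving after the review time $\tau$ has bounded expected cost, even when it depends on the control (Appendix B.3).

*Step 3.* For an arbitrary control, we define $\tau$ from the noise that the plan $Y$ would have generated. Either the control incurs all of this noise up to $\tau$, apart from absorbable products, or it departs from the plan so far that the departure costs more than the noise. This gives the upper bound on $V^k_{\rm opt}$ (Appendix C.1).

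*Step 4.* The closing routine earns, up to a constant, the value of a DLP whose capacity is adjusted by the routine's own realized noise (Appendix C.2).

*Step 5.* Steps 2 and 4 show that DCC attains the value of (1) up to a constant in each phase (Appendix C.3).

## 5. Computing the corrections by linear programming.

The expectations in (1) can be replaced by sample averages, as is usual in multistage stochastic programming (Shapiro [13]). For each regime $w$, draw $n=\lceil k\log^2(k+1)\rceil$ independent copies of $\zeta_w$. Replace the law of $\zeta_w$ by the uniform law on these points and their negatives.

The minimization in (1) then becomes a linear program with at most $(2n)^{H-1}$ copies of each regime's variables. A second linear program finds a minimizer of least $\ell_1$ norm, which we use as the correction.

**Theorem 5.1.** *Under Assumptions A and B, the inequalities of Theorem 4.1 hold for DCC with these sampled corrections and any sufficiently large fixed $\beta$. The expectation includes the sampling.*

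The power of $k$ in the size of these programs depends on $H$ but not on the network. With two phases, the size is nearly linear in $k$. By comparison, the dynamic program has order $k^m$ inventory states even when consumption is integral.

## 6. Future research.

Three cases are not covered by our analysis.

(i) *Ties that change the noise.* Assumption A can fail when a segment with identical fares and choice behavior is marginal in several phases. The order in which its offers are presented may then matter.

(ii) *Fading demand and expiring resources.* We use the lower bound on arrival rates to make corrections late. Assumption B excludes a binding resource that is not used in the last phase.

(iii) *Many phases.* We have not optimized the dependence of the constant or the computation on $H$.

## Appendix A. Proof of results in §2.

We often use the following fact.

**(L)** If $L_1,L_2$ are linear maps on a finite-dimensional space and $\ker L_1\subseteq\ker L_2$, then $|L_2x|\le K|L_1x|$.

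We combine it with the bound $\sum_{j:Y_j=0}|u_j|\le K\,c\cdot u$, valid for $u\in U_v$.

**A.1. Proof of Proposition 2.1.** (i) Almost every linear objective has a unique maximizer on a given polytope. Apply this to the projection of the feasible set on the non-null offers, or on the sales of actual products. The demand constraints determine the remaining coordinates.

(ii) Suppose that two of the type's offers with $Y_j>0$ have different purchase probabilities. Then its bundle lies in $\bar AT_v$ and is absorbable. Otherwise all such offers have the same purchase probability. Every optimal solution is supported on these offers, so its sales are determined.

(iii) If every $W_\ell$ equals $\mathbb R^m$, then so does every $W_v$, and all products are absorbable. Let $e$ be supported on $B_\ell$ with $e'\Sigma_\ell e=0$. Then $e\cdot\bar A^j=0$ whenever $Y^\ell_j>0$. Thus $e\perp W_\ell$, and $e=0$.

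For the last claim, the positive variables of a nondegenerate vertex, including null offers and capacity slacks, form a basis. Solving the basis system with right-hand side $(z,0)$ shows that every $z$ lies in $\bar AT_\ell+N_\ell$. □

**A.2. Proof of Lemma 2.2.** Assumption B gives $(\bar AY^\ell)_i>0$ for $i\in B_\ell$. Therefore

$$\sigma_\ell+\bar AY^\ell>0\quad\text{in every coordinate.}\tag{3}$$

(a) The direction that moves all of $Y^\ell$ to null offers lies in $U_\ell$ and releases capacity $\bar AY^\ell$. Hence $f_\ell$ is finite everywhere. It is convex and positively homogeneous, so it is Lipschitz. Both operations in (1) preserve nonnegativity, convexity, and Lipschitz constants. The bound at the origin follows from $f_\ell(0)=0$ and $\mathbf E|\zeta_w|\le K\sqrt k$.

(b) The claims for $g_\ell$ hold because $\mu_\ell$ is positive exactly on $B_\ell$. Suppose that they hold for $g_v$. Since $U_v+T_v=U_v$ and $c\cdot u=0$ on $T_v$, the function $f_v$ is invariant under $W_v$. By (L), for $u\in U_v$,
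$${\rm dist}(z,W_v)\le K\big(c\cdot u+{\rm dist}(z-\bar Au,N_v)\big).$$
This gives the claim for $f_v$.

Next suppose that the claims hold for $f_w$ at all children $w$ of $v$. Then $g_v$ is invariant under $N_v$. By (L) and Jensen's inequality,
$${\rm dist}(z,N_v)\le K\sum_w{\rm dist}(z,W_w)\le Kg_v(z).$$

(c) The objective and the feasible set in (1) are invariant under the subspace $\{u\in T_v:\bar Au\in N_v\}$. We may therefore take $u$ orthogonal to it. Then (L) and (b) give
$$|u|\le K\big(c\cdot u+g_v(z-\bar Au)+|z|\big).$$
The objective is lower semicontinuous, so the minimum is attained. The bound follows from (a).

(d) The function $f_\ell$ is Lipschitz and depends only on the coordinates in $B_\ell$. On these coordinates, $\zeta_\ell$ has covariance at least $k/K$ times the identity. Placing one derivative on $f_\ell$ and one on the Gaussian density bounds the Hessian of $\mathbf Ef_\ell(\cdot-\zeta_\ell)$ by $K/\sqrt k$.

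The inequality in (d) is preserved by averaging. It also passes from $g_v$ to $f_v$, since a minimizer at $z$ is feasible at $z\pm e$. □

The proofs of (a)–(c) use only that $\mathbf E\zeta_w=0$ and $\mathbf E|\zeta_w|\le K\sqrt k$.

## Appendix B. Preliminaries for the proofs.

Constants written $K'$ may also depend on $\beta$ and $\gamma$. We may assume that $k$ exceeds such a constant, since smaller $k$ are covered by increasing $\rho$.

**B.1. Product streams.** Give each product $p$ an independent unit-rate Poisson process with independent marks distributed as $A^p$. Let $Z_p(s)$ be the sum of the marks in $[0,s]$ minus $s\,\mathbf EA^p$.

Suppose that a control would present offer $j$ at time $t$ with predictable probability $\alpha_j(t)$. Its *exposure* to $j$ is $X_j(t)=\int_0^t\alpha_j(s)\lambda_{q(j)}(s/k)\,ds$. By the random time change representation [5, Chapter 6], we may take the sales of $p$ to be the points of its stream in $[0,(\Theta X(t))_p]$. Consumption is then $\bar AX(t)$ plus the *noise* $\sum_pZ_p((\Theta X(t))_p)$.

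When bounding $V^k_{\rm opt}$, we condition on the control's random seed. All its observations are then functions of the regimes and the streams. We use four facts.

**(F1)** The noise $\eta(\cdot)$ accumulated after a stopping time is a martingale. Over a period whose length $d\ge1$ is known at its start, $\mathbf E\sup|\eta|^n\le K_nd^{n/2}$ conditionally on the past. This follows from the Burkholder–Davis–Gundy inequality, because jumps and intensities are bounded.

**(F2)** For deterministic $(s_p)$ and $L$-Lipschitz $F$, replacing $\sum_pZ_p(s_p)$ by a centered Gaussian with the same covariance changes $\mathbf EF$ by at most $KL$.

To see this, we use Bonis [3, Theorem 1]. For i.i.d. centered vectors with identity covariance and finite fourth moment, the normalized sum of $n$ terms is within $O(n^{-1/2})$ of the standard Gaussian in the Wasserstein distance of order 2. Apply this to the unit increments of each $Z_p$, on the range of their covariance. The last fractional increment contributes $O(1)$.

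**(F3)** For a given set of streams, let $\mathcal E$ be the event that each of them satisfies
$$|Z_p(s)-Z_p(s')|\le k^{-1/8}\big(|s-s'|+\sqrt k\big)\qquad\text{for all }s,s'\in[0,\lambda_{\max}k].$$
Then $\mathbf P(\mathcal E^c)\le Kk^{-2}$. Indeed, divide the range into $O(\sqrt k)$ intervals of length $\sqrt k$. By the moment bound in (F1) with $n=24$, the oscillation on one interval exceeds $k^{3/8}/2$ with probability $O(k^{-3})$.

**(F4)** The final reading $(\Theta X(k))_p$ is a bounded stopping time for stream $p$, in the filtration that knows all other streams from the start. This holds because, until the reading passes $s$, the control has seen only the part $[0,s]$ of that stream.

**B.2. Accounting for the loss.** For a visited regime $v$, let $X^v$ be the total exposure, $M^v$ the total noise, and $z_v$ the initial surplus. Put $u^v=X^v-kY^v\in U_v$. The final surplus is $z_v-\bar Au^v-M^v$. Define

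$$J_v=c\cdot u^v+g_v(z_v-\bar Au^v-M^v)\ \ge\ f_v(z_v-M^v).\tag{4}$$

Let $v_1,\dots,v_H=\ell$ be the visited regimes. Every admissible control satisfies

$$kV_{\rm DLP}-\mathbf E[R]=\mathbf E\Big[\sum_{h<H}c\cdot u^{v_h}+J_\ell\Big].\tag{5}$$

To prove this, note that $c\cdot Y^v=0$, that $\mu_\ell\cdot\sigma_\ell=0$, and that unsold capacity is nonnegative. The bracket therefore equals
$$\sum_hc\cdot X^{v_h}+\mu_\ell\cdot\Big(kC-\sum_h(\bar AX^{v_h}+M^{v_h})\Big),$$
which lies in $[0,Kk]$.

Given the history to the end of regime $v$, the mean of $\mu_\ell$ is $\mu_v$. Given the history to its start, $M^v$ has mean zero. Substituting the definition of $c$ leaves $k$ times the dual objective, minus $\mathbf E\sum_h\bar r\cdot X^{v_h}=\mathbf E[R]$. This proves (5).

**B.3. The cost of late noise.** Fix a regime $v$ and write $f=f_v$. Let $\mathcal P$ be any set of its products that contains all the nonabsorbable ones. Define the planned readings and the planned noise by
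$$\bar s(t)=\Theta Y^v(t),\qquad S(t)=\sum_{p\in\mathcal P}Z_p(\bar s_p(t)).$$
Noise from absorbable products lies in $W_v$, so adding it to the argument of $f$ has no effect.

With $e_i$ the coordinate vectors, put
$$D_r(y)=\sum_{i=1}^m\big[f(y+re_i)+f(y-re_i)-2f(y)\big],\qquad Q_d(y)=\sum_{n\ge0}16^{-n}D_{2^n\sqrt d}(y).$$
Both functions are nonnegative.

**Lemma B.1.**

(a) *If $\mathbf E\eta=0$ and $\mathbf E|\eta|^4\le Kd^2$, then $f(y)\le\mathbf Ef(y-\eta)\le f(y)+KQ_d(y)$.*

(b) *Let $S'$ be the increment of $S$ over a fixed interval of length at least $k/4$. If $d\ge\sqrt k/2$, then $\mathbf EQ_d(y-S')\le Kd/\sqrt k$ for every $y$.*

*Proof.* (a) Let $\chi$ be a subgradient of $f$ at $y$. The function $e\mapsto f(y+e)-f(y)-\chi\cdot e$ is convex and nonnegative. On the ball $|e|_1\le r$, it is at most the sum of its values at the vertices, which is $D_r(y)$.

The least integer $n\ge0$ with $|\eta|_1\le2^n\sqrt d$ takes a given value $n$ with probability at most $K16^{-n}$. Taking expectations proves (a).

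(b) It suffices to show that $\mathbf ED_r(y-S')\le K(1+r^2/\sqrt k)$ and then sum over $n$. For a non-leaf, this follows from Lemma 2.2(d).

For a leaf, we may include all products in $S'$. Its covariance is then at least $k\Sigma_v/K$. The Lipschitz constant of $D_r$ is bounded independently of $r$, so (F2) replaces $S'$ by a Gaussian at cost $K$. The Hessian bound in Appendix A.2 then gives $Kr^2/\sqrt k$. □

Fix $z\in\mathbb R^m$ and $a\ge\sqrt k$. Let $\tau=k-\delta$ be the first $t_n$, $n\ge1$, with $\delta_n\le\beta(a+|S(t_n)|)$. Then $\tau\ge k/2$ and $\delta\ge\sqrt k/2$.

**Lemma B.2.** *We have $\mathbf E\delta\le K'a$ and $\mathbf EQ_\delta(z-S(\tau))\le K'a/\sqrt k$. Moreover,*

$$\big|\mathbf Ef(z-S(\tau))-\mathbf Ef(z-\zeta_v)\big|\le K'a/\sqrt k.\tag{6}$$

*If $\beta a<k$, then on the event $\mathcal E$ for the streams in $\mathcal P$,*

$$a+|S(\tau)|\le3\delta/\beta.\tag{7}$$

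*Proof.* Decompose according to the value $\delta_n$ of $\delta$. The values $\delta_n\le2\beta a$ sum to at most $4\beta a$. They contribute at most $K'a$ to the first expectation and, by Lemma B.1(b), at most $K'a/\sqrt k$ to the second.

If $\delta=\delta_n>2\beta a$, then $|S(t_n)|\ge\delta_n/(2\beta)$. Write $S(t_n)=S'+S''$, the independent increments over the two halves of $[0,t_n]$. One of them has norm at least $\delta_n/(4\beta)$. For each, this has probability at most $K'k/\delta_n^2$. Conditioning on that half and applying Lemma B.1(b) to the other gives
$$\mathbf P(\delta=\delta_n)\le K'\frac{k}{\delta_n^2},\qquad \mathbf E\big[Q_{\delta_n}(z-S(t_n));\,\delta=\delta_n\big]\le K'\frac{k}{\delta_n^2}\cdot\frac{\delta_n}{\sqrt k}.$$
Summing the geometric series proves the first two bounds.

Conditionally on the history at $\tau$, apply Lemma B.1(a) to $\eta=S(k)-S(\tau)$. Then apply (F2) to $S(k)$, with the absorbable streams included. This proves (6).

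Finally, the test failed at time $k-2\delta$. If this time is zero, the failure is the hypothesis $\beta a<k$. Thus $a+|S(k-2\delta)|<2\delta/\beta$. On $\mathcal E$, the increment of $S$ from that time to $\tau$ has norm at most $Kk^{-1/8}\delta\le\delta/\beta$. This proves (7). □

## Appendix C. Proofs of results in §4.

**C.1. The bound for an arbitrary control.** Fix an admissible control and a visited regime $v$. Let $\mathcal P$ be exactly the set of nonabsorbable products of $v$. Put
$$s=\Theta X^v,\qquad \Delta=\max_{p\in\mathcal P}|s_p-\bar s_p(k)|,\qquad I_v=\sum_{w\prec v}(J_w+|M^w|),$$
with $\Delta=0$ if $\mathcal P$ is empty.

**Lemma C.1.** *On every sample path, $\Delta\le K(I_v+J_v+|M^v|)$.*

*Proof.* Consider vectors $\tilde u^w\in T_w$, $w\preceq v$, such that $\sum_{w'\preceq w}\bar A\tilde u^{w'}\in N_w$ for each $w\preceq v$. For any regime $w$ and any child $w''$, we have $N_w\subseteq N_{w''}+\bar AT_{w''}$. We can therefore extend $\tilde u$ down the whole tree while keeping both properties.

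For small $\varepsilon>0$, the vector $Y+\varepsilon\tilde u$ is feasible for the DLP and satisfies complementary slackness, so it is optimal. Assumption A gives $(\Theta\tilde u^v)_p=0$ for $p\in\mathcal P$. By (L), the actual deviations satisfy
$$\Delta\le K\sum_{w\preceq v}\Big[c\cdot u^w+{\rm dist}\Big(\sum_{w'\preceq w}\bar Au^{w'},N_w\Big)\Big].$$
The final surplus of regime $w$ is $-\sum_{w'\preceq w}(\bar Au^{w'}+M^{w'})$. Lemma 2.2(b) and the definition of $J_w$ now give the claim. □

**Lemma C.2.** *Conditionally on the history at the start of $v$,*
$$\mathbf EJ_v\ge\mathbf Ef_v(z_v-\zeta_v)-K(1+I_v/\sqrt k).$$

*Proof.* Write $z=z_v$, $f=f_v$, and $Z^\circ(s)=\sum_{p\in\mathcal P}Z_p(s_p)$. Condition also on the absorbable streams of $v$, and set
$$a=\sqrt k+I_v+\sum_{p\notin\mathcal P}\ \sup_{x\le\lambda_{\max}k}|Z_p(x)|.$$
Before this extra conditioning, $a$ has mean at most $K\sqrt k+I_v$. It therefore suffices to prove the bound with error $K'a/\sqrt k$, for an auxiliary $\beta$ that depends only on the instance.

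Suppose first that $\beta a\ge k$. By (F4), $Z^\circ(s)$ has mean zero. Then (4) and Jensen's inequality give
$$\mathbf EJ_v\ge f(z)\ge\mathbf Ef(z-\zeta_v)-K\sqrt k,$$
and $\sqrt k\le\beta a/\sqrt k$, as required.

Now let $\beta a<k$. Define $\tau$ as in Lemma B.2, and let $s^+$ be the coordinatewise maximum of $s$ and $\bar s(\tau)$. We claim that, for $\beta$ large enough,

$$J_v\ge f(z-Z^\circ(s^+))\qquad\text{on the event }\mathcal E\text{ for }\mathcal P.\tag{8}$$

If $s^+$ and $s$ agree on $\mathcal P$, this is (4). Otherwise $s_p<\bar s_p(\tau)$ for some $p\in\mathcal P$. This product has positive planned sales, so
$$\Delta\ge\bar s_p(k)-\bar s_p(\tau)\ge\delta/K.$$
It follows that $\sqrt k\le K\Delta$, and that $s$ and $s^+$ are within $K\Delta$ of $\bar s(\tau)$ on $\mathcal P$. By (7) and the definition of $\mathcal E$,
$$a+|Z^\circ(s)|+|Z^\circ(s^+)|\le\varepsilon\Delta,\qquad\text{where }\varepsilon=K(\beta^{-1}+k^{-1/8}).$$

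Since $I_v+|M^v|\le a+|Z^\circ(s)|$, Lemma C.1 gives $J_v\ge(1/K-\varepsilon)\Delta$. On the other hand, ${\rm dist}(z,W_v)\le KI_v$. This follows from Lemma 2.2(b) at the parent of $v$, or from $z=0$ at the root. Hence

$$f(z-Z^\circ(s^+))\le K\big(a+|Z^\circ(s^+)|\big),\tag{9}$$

which is at most $K\varepsilon\Delta$. For large $\beta$ and $k$, this proves (8).

Inequality (9) also holds off $\mathcal E$. By (F1), (F3), and the Cauchy–Schwarz inequality,
$$\mathbf EJ_v\ge\mathbf Ef(z-Z^\circ(s^+))-Ka/\sqrt k .$$

The event $\{\tau=t_n\}$ and the vector $S(t_n)$ are determined by the streams up to $\bar s(t_n)$. By (F4) and optional stopping, each increment
$$Z_p(\max\{s_p,\bar s_p(t_n)\})-Z_p(\bar s_p(t_n)),\qquad p\in\mathcal P,$$
has mean zero given this information. Jensen's inequality yields
$$\mathbf Ef(z-Z^\circ(s^+))\ge\mathbf Ef(z-S(\tau)).$$
Now (6) completes the proof. □

Define $L_0=\kappa\sqrt k$ and $L_h=\mathbf E[\sum_{g<h}c\cdot u^{v_g}+J_{v_h}]$. These numbers are finite. Let $L^*=\max_{0\le h\le H}L_h$. All their terms are nonnegative, so $\mathbf EI_{v_h}\le K(L^*+\sqrt k)$.

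Averaging Lemma C.2 over the regime and using (1), we get
$$L_h\ge L_{h-1}-K(1+L^*/\sqrt k).$$
Iterate from an index at which $L^*$ is attained. For large $k$,
$$L_H\ge L^*(1-HK/\sqrt k)-HK\ge\kappa\sqrt k-HK(1+\kappa).$$
By (5), $L_H$ is the loss against the DLP. This proves the last inequality of Theorem 4.1.

**C.2. The closing routine.** Condition on the history at the start of the routine. Let $X$ and $\eta$ be its total exposure and total noise.

**Lemma C.3.** *For every $b^0\ge0$, we have $\mathbf E[\bar r\cdot X]\ge\mathbf E\varphi(b^0-\eta,\Lambda^0)-K$.*

*Proof.* We use the sensitivity theorem of Mangasarian and Shiau [11]. Fix the matrix and objective of a linear program, and suppose that it is solvable for two right-hand sides. Then each optimal solution for the first is within $K$ times their distance of some optimal solution for the second.

Let $\eta^l$ be the noise in the last $d_l$ time units, and let $\eta^l_*$ be its largest running norm. The vector $b^l-\eta^l$ equals the final capacity plus $\bar A$ times the exposure in that period, so it is nonnegative. Hence
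$$\Phi_l=\varphi(b^l-\eta^l,\Lambda^l)$$
is well defined and lies in $[0,Kd_l]$.

Consider a block with $d_l>2$. Each level satisfies $\omega_q\ge d_{l+1}/K$. Also $x^l_j-\hat x^l_j=\omega_{q(j)}$ whenever $\hat x^l_j>0$. Suppose that

$$\eta^l_*+\xi\le\varepsilon d_{l+1},\tag{10}$$

where $\varepsilon>0$ is a sufficiently small constant. There are two consequences.

First, no capacity check intervenes during the block. If $\hat x^l_j>0$ and $\bar A_{ij}>0$, then throughout the block the capacity of resource $i$ is at least
$$b^l_i-(\bar A\hat x^l)_i-\eta^l_*\ge\bar A_{ij}\omega_{q(j)}-\eta^l_*\ge\xi.$$
The block's exposure $X^l$ therefore equals $\hat x^l$, and $b^{l+1}-\eta^{l+1}=b^l-\eta^l-\bar A\hat x^l$.

Second, $\Phi_l$ has an optimal solution $x'$ with $|x'-x^l|\le K|\eta^l|\le\min_q\omega_q$. Thus $x'\ge\hat x^l$, and $x'-\hat x^l$ is feasible for $\Phi_{l+1}$.

It follows that $\Phi_l\le\bar r\cdot X^l+\Phi_{l+1}$ under (10). When (10) fails, the same inequality holds with $Kd_l$ added on the right. By (F1) with $n=8$, failure has probability at most $Kd_l^4/d_{l+1}^8=Kd_l^{-2}$.

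Summing over blocks, the expected error is at most $K\sum_{l:d_l>2}d_l^{-1}\le K$. The last $\Phi_l$ is at most $K$. □

**C.3. The bound for DCC.** Consider the *unchecked system*, which follows DCC on the same streams, without capacity checks, until the closing routine begins. In this system $z(t)=z_v-S(t)$ for $t\le\tau$, where $S$ includes all products of $v$. Thus Lemma B.2 applies in every phase, conditionally on its start.

By (2), (F1), and induction over phases, all surpluses have second moments at most $K'k$. In particular, $\mathbf Ea\le K'\sqrt k$. On the event $\mathcal E$ for all streams, the same induction bounds the surpluses by $K'k^{7/8}$. So on $\mathcal E$ we have $\beta a<k$, and (7) holds in every phase.

Write $y=z(\tau)$ and $x^\circ=kY^v-Y^v(\tau)$. Note that $x^\circ_j\ge\delta/K$ whenever $Y_j>0$.

*Non-leaf regimes.* On $\mathcal E$, (2) and (7) give $|u_v(y)|\le3\gamma\delta/\beta$. For $\beta$ large enough, the correction is therefore not dropped on $\mathcal E$.

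The noise after $\tau$ has conditional mean zero and second moment at most $K\delta$. By convexity and Lemma 2.2(d), it raises the conditional mean of $g_v$ by at most $K\delta/\sqrt k$. Hence
$$\mathbf E[J_v\mid\text{history at }\tau]\le f_v(y)+\gamma+K\delta/\sqrt k+g_v(y)\mathbf 1\{\text{correction dropped}\}.$$
The last term has mean at most $K'$, by (F3) and the Cauchy–Schwarz inequality. Lemma B.2 now gives

$$\mathbf EJ_{v_h}\le\mathbf Ef_{v_h}(z_{v_h}-\zeta_{v_h})+K',\qquad h<H,\tag{11}$$

where the Gaussian vectors are independent of the system.

*The leaf.* Let $\mathcal G$ be the event that (7) holds in the last phase of the unchecked system. It is determined at $\tau$ and contains $\mathcal E$. The capacity at $\tau$ is
$$b^0=k\sigma_\ell+\bar Ax^\circ+y.$$
On $\mathcal G$, (3) shows that each coordinate is at least $\delta/K-3\delta/\beta\ge\xi$, for large $\beta$ and $k$. Capacity never increases, so on $\mathcal G$ no earlier check would have intervened. The actual and unchecked systems thus agree up to $\tau$ on $\mathcal G$.

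Condition on such a history. The definition of $c$ gives
$$J_\ell=\nu\cdot\Lambda^0+\mu_\ell\cdot(b^0-\eta)-\bar r\cdot X.$$
By Lemma C.3, $\mathbf EJ_\ell\le\mathbf E\Gamma+K$, where
$$\Gamma=\nu\cdot\Lambda^0+\mu_\ell\cdot(b^0-\eta)-\varphi(b^0-\eta,\Lambda^0).$$

If $|\eta|\le\delta/\beta$, Lemma 2.2(c) gives a minimizer $u$ for $f_\ell(y-\eta)$ with $|u|\le K\delta/\beta$. For large $\beta$, we have $x^\circ+u\ge0$. The capacity slack of this vector in $\varphi(b^0-\eta,\Lambda^0)$ is
$$k\sigma_\ell+y-\eta-\bar Au.$$
This is nonnegative on $B_\ell$ by the definition of $g_\ell$. It is nonnegative elsewhere because $k\sigma_{\ell i}\ge\delta/K$ and $\beta$ is large. So $x^\circ+u$ is feasible, and
$$\Gamma\le c\cdot u+\mu_\ell\cdot(y-\eta-\bar Au)=f_\ell(y-\eta).$$

If $|\eta|>\delta/\beta$, then $\Gamma\le K(\delta+|\eta|)\le K'|\eta|^2/\delta$. The last expression has mean at most $K'$. Combining the two cases with Lemma B.1(a), on $\mathcal G$,
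$$\mathbf E[J_\ell\mid\text{history at }\tau]\le f_\ell(y)+KQ_\delta(y)+K'.$$

*Completing the proof.* In (5), the event $\mathcal G^c$ contributes at most $Kk\,\mathbf P(\mathcal E^c)\le K$. The upper bounds on $\mathcal G$ are nonnegative, so we may drop its indicator in the unchecked system. By Lemma B.2,
$$kV_{\rm DLP}-\mathbf E[R^k_{\rm DCC}]\le\mathbf E\Big[\sum_{h<H}c\cdot u^{v_h}+f_{v_H}(z_{v_H}-\zeta_{v_H})\Big]+K'.$$
By (1), for $h\ge2$,
$$\mathbf E\big[c\cdot u^{v_{h-1}}+f_{v_h}(z_{v_h}-\zeta_{v_h})\big]=\mathbf EJ_{v_{h-1}}.$$
Alternating this identity with (11), back to the root, bounds the loss by $\kappa\sqrt k+K'$. This proves the first inequality of Theorem 4.1. The middle inequality holds because DCC is admissible. □

**C.4. Proof of Corollary 4.2.** If $W_\ell=\mathbb R^m$ for every leaf, then each $f_\ell$ is constant and hence zero. By (1), $\kappa=0$.

Otherwise, take a leaf $\ell$ and a unit vector $e\perp W_\ell$. It is supported on $B_\ell$, so $e\cdot\zeta_\ell$ has positive variance. By Lemma 2.2(b), for every $z$,
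$$\mathbf Ef_\ell(z-\zeta_\ell)\ge\mathbf E|e\cdot\zeta_\ell|/K\ge\sqrt k/K.$$
All terms in (1) are nonnegative, so $\kappa\ge\pi_\ell/K>0$. The remaining claims follow from Theorem 4.1. □

## Appendix D. Proof of results in §5.

**D.1. Proof of Theorem 5.1.** Let $\hat f_v,\hat g_v$ be the sampled functions. For fixed $z$, the quantity $[f_w(z-\zeta_w)+f_w(z+\zeta_w)]/2$ is a $K\sqrt k$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration, its sample average differs from $\mathbf Ef_w(z-\zeta_w)$ by more than 1 with probability at most $2\exp(-\log^2(k+1)/K)$.

The ball of radius $k^{H+1}$ has a 1-net of size polynomial in $k$. Hence, with probability at least $1-K/k$, the following hold for every $w$:

- The sampling error is at most $K$ throughout this ball.
- Every sample point has norm at most $k$.
- The average norm of the sample points is at most $K\sqrt k$.

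Fix such a sample. Its law has mean zero, so Lemma 2.2(a)–(c) also hold for $\hat f_v$ and $\hat g_v$.

We claim that, for a non-leaf $v$ at level $h$,
$$|\hat g_v(z)-g_v(z)|\le K\ \text{ if }|z|\le k^{h+2},\qquad |\hat f_v(z)-f_v(z)|\le K\ \text{ if }|z|\le2k^{h+1}.$$
We argue by backward induction, starting from $\hat f_\ell=f_\ell$. The first bound follows from the second at the children, together with the first two properties of the sample. The second bound follows from the first and Lemma 2.2(c), since minimizers of both problems can be chosen with $|z-\bar Au|\le Kk^{h+1}\le k^{h+2}$.

The sampled correction therefore satisfies (2) for $|y|\le k^2$, with $\gamma$ depending only on the instance. Every surplus of the actual system has norm at most $Kk$. We may thus extend the rule by exact minimizers outside this ball without changing the heuristic.

Theorem 4.1 now applies uniformly over these samples. The remaining samples add at most $Kk\cdot K/k$ to the expected loss. □
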